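\documentclass{siamart220329}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[end]{algpseudocode}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\rbm}{{\rm rbm}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{A multilevel reduced basis method for discrete fractional diffusion with linear complexity at fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shifted systems $(\cc A_h+t)u_h(t)=f_h$, $t\ge0$, that underlie rational methods for $\cc A_h^su_h=f_h$. Consider linear finite elements on any shape-regular mesh with $N$ elements of a Lipschitz polyhedron in $\bb R^d$, $d\ge2$, with bounded measurable and uniformly elliptic coefficients. In $\cc O(N\log^{2d+2}(1/\eps))$ exact arithmetic operations we construct a reduced basis that gives every shifted solution, and the fractional solution for every $s\in(0,1)$, with relative energy error $\eps$. The bound contains neither $\log N$ nor the condition number $\kappa$. It rests on two algebraic facts. (1) If a multilevel basis is stable and its levels are coupled with exponential decay, then $\cc O(\log^3(1/\eps))$ matrix-vector products solve all shifted systems. (2) Inexact block elimination produces this decay, and its errors do not accumulate over the levels. Without decay, deterministic algorithms that only use products need order $\log\kappa$ of them. For periodic problems with trigonometric polynomial coefficients, two runs of the conjugate gradient method with diagonal preconditioners and $\cc O(\log(1/\eps))$ steps, together with a mesh-independent set of low modes, already suffice.
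\end{abstract}

\begin{keywords}
Fractional PDE, Shifted Linear Systems, Reduced Basis Method, Multilevel Preconditioning, Rough Coefficients, Linear Complexity
\end{keywords}

\section{Shifted Systems: introduction and preliminaries}\label{sec:intro}
Let $\Omega\subset\bb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron and let
\[
a(v,w)=\int_\Omega(\alpha\nabla v\cdot\nabla w+\gamma vw)\,dx .
\]
The coefficients are measurable, $\alpha$ is a symmetric matrix with eigenvalues in $[a_0,a_1]\subset(0,\infty)$, and $0\le\gamma\le a_1$. Let $\cc T_h$ be a conforming simplicial mesh with $N$ elements, $\cc H_h\subset H_0^1(\Omega)$ its piecewise linear space, and $(\cc A_hv,w)=a(v,w)$ on $\cc H_h$. The solution of $\cc A_h^su_h=f_h$, $0<s<1$, is a superposition of shifted solutions:
\begin{equation}\label{balakrishnan}
u_h=\int_0^\infty u_h(t)\,d\mu_s(t),\qquad(\cc A_h+t)u_h(t)=f_h,\qquad d\mu_s=\frac{\sin\pi s}{\pi}\,t^{-s}dt .
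\end{equation}

Li, Zikatanov and Zuo \cite{LZZ} proposed to obtain the whole family $u_h(t)$ from a few directions of one run of the Preconditioned Conjugate Gradient (PCG) method; see also \cite{LZZ2}. Their Reduced Conjugate Gradient Basis Method (RCGBM) performs well in experiments. Its convergence theorem, however, takes an exact inverse as the preconditioner, and the contraction factors deteriorate as the shift grows. This leaves open the question behind the method: is the whole family only a mesh-independent factor more expensive than one of its members?

Our main result answers this question affirmatively, without a mesh hierarchy, quasi-uniformity or elliptic regularity. We write $\|v\|_{\cc B}=(\cc Bv,v)^{1/2}$ for a Symmetric Positive Definite (SPD) operator $\cc B$, and $L=\log(1/\eps)$ for $0<\eps\le1/2$. Operations are counted in exact arithmetic, with elementary scalar functions at unit cost.

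\begin{theorem}\label{thm:main}
From the mesh with its adjacency relations, the stiffness matrix and the load vector, one can compute in $\cc O(NL^{2d+2})$ operations a representation of functions $u_h^\rbm(t)\in\cc H_h$ such that
\begin{equation}\label{allshifts}
\|u_h(t)-u_h^\rbm(t)\|_{\cc A_h+t}\le\eps\,\|u_h(t)\|_{\cc A_h+t}\qquad\text{for all }t\ge0 .
\end{equation}
For every $s\in(0,1)$, the function $u_h^\rbm=\int u_h^\rbm(t)\,d\mu_s(t)$ satisfies
\begin{equation}\label{allpowers}
\|u_h-u_h^\rbm\|_{\cc A_h^s}\le\eps\,\|u_h\|_{\cc A_h^s}.
\end{equation}
The nodal values for one $t$ or one $s$ cost $\cc O(NL^{d+1})$ further operations. All constants depend only on $\Omega$, $a_0$, $a_1$ and the shape regularity of $\cc T_h$.
\end{theorem}

The second estimate follows from the first. Indeed, for $g\in\cc H_h$,
\begin{equation}\label{CS}
|(g,u_h-u_h^\rbm)|\le\eps\int\|g\|_{(\cc A_h+t)^{-1}}\|f_h\|_{(\cc A_h+t)^{-1}}\,d\mu_s\le\eps\,\|g\|_{\cc A_h^{-s}}\|f_h\|_{\cc A_h^{-s}} .
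\end{equation}
The same argument applies to any function $\int(z+t)^{-1}d\mu(t)$ with $\mu\ge0$, for example $(z^s+\lambda)^{-1}$ with $\lambda>0$.

Let $\kappa$ be the condition number of $\cc A_h$. Then $\log\kappa$ is of order $\log N$ on quasi-uniform meshes, and of order $N$ on meshes graded geometrically towards a point. Rational approximation and snapshot-based reduced bases reach relative accuracy $\eps$ with about $L\log\kappa$ shifted solves \cite{HHT,DS}. This costs $\cc O(NL^2\log\kappa)$ even when an optimal multigrid method is available. The absolute bound $\eps\|f_h\|$ needs only $\cc O(L^2)$ solves \cite{BP,HLMMV}, but it allows one to discard all components with eigenvalue above $\eps^{-1/s}$. Hierarchical matrices \cite{GHK}, sparsified squaring \cite{CCLPT} and tensor discretizations of the extension problem \cite{Banjai} have bounds with powers of $\log N$. Separate meshes for different shifts are studied computationally in \cite{BB}.

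To our knowledge, Theorem \ref{thm:main} is the first bound in this setting that is linear in $N$ at every fixed relative accuracy. It concerns the algebraic error only. It improves the dependence on the mesh and not on $\eps$: when $\log\kappa=\cc O(L)$, the classical bound is smaller.

\subsection{Reduced bases with level-dependent coefficients}
General preconditioners destroy the shift invariance of Krylov spaces. The usual remedies are polynomial preconditioners \cite{Jegerlehner}, exact shifted inverses \cite{Bakhos}, or separate solves for the shifts \cite{Ramirez}. We use a different mechanism. In a multilevel basis with decaying couplings, level $k$ of $u_h(t)$ is determined by a window of $\cc O(L)$ nearby levels. On this window only a bounded range of $t/4^k$ needs to be sampled. Distant windows can therefore share each matrix-vector product while working on \emph{different} shifts.

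The result is a set of $\cc O(L^2)$ vectors, combined with coefficients that depend on the level as well as on $t$. This freedom is necessary, since a reduced basis with scalar coefficients may need order $\log\kappa$ vectors (Proposition \ref{prop:lower}). The two tools involved are classical: decay of inverses and the resulting localization of matrix functions \cite{CT,BR}, and probing by coloring \cite{CPR,FSS}. We apply them in the level index, to arbitrarily ill-conditioned matrices and uniformly in the shift.

\subsection{Inexact elimination for rough coefficients}
For measurable coefficients the levels of a standard basis need not decouple, so the basis must be adapted to the operator. Such bases come from localized orthogonal decomposition \cite{MP}, from its iterative form \cite{KPY}, which we follow, and from gamblets \cite{Owhadi}, whose relation to block Cholesky factorization is explained in \cite{SSO}. The published multilevel bounds use localization radii of order $\log(N/\eps)$ and quasi-uniform hierarchies. Errors can also be summed over levels whose sizes decrease geometrically, as in \cite{KLPSS}, but graded meshes need not have this property. We show that a single tolerance works for any number of levels (Theorem \ref{thm:elim}). Unstructured meshes are treated by an exact variant of the auxiliary space technique \cite{Xu96,GWX}.

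Section \ref{sec:mrbm} develops the reduced basis method in matrix form, together with lower bounds and the periodic case. Section \ref{sec:elim} analyzes the elimination. Section \ref{sec:fem} proves Theorem \ref{thm:main}, and Section \ref{sec:con} lists remaining questions.

\section{Multilevel Reduced Basis Method}\label{sec:mrbm}
Divide the coordinates of $\bb R^N$ into levels $k=0,1,\dots$. Let $\bb X$ be the diagonal matrix equal to $k$ on level $k$, and let $\bb D=4^{\bb X}$. Norms of vectors and matrices without subscript are Euclidean. We measure decay between levels by the submultiplicative norm
\[
|\bb B|_\theta=\max_\pm\|e^{\pm\theta\bb X}\bb Be^{\mp\theta\bb X}\| .
\]
If $\Pi$ and $\Pi'$ project onto two intervals of levels at distance at least $w$, then
\begin{equation}\label{decay}
\|\Pi\bb B\Pi'\|\le e^{-\theta w}|\bb B|_\theta .
\end{equation}
The three lines theorem gives $|\bb B|_{c\theta}\le\|\bb B\|^{1-c}|\bb B|_\theta^c$ for $0\le c\le1$.

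\begin{definition}\label{def:graded}
Let $\Lambda\ge2$ and $0<\delta\le1$. A pair $(\bb A,\bb M)$ of SPD matrices is $(\Lambda,\delta)$-graded if $\bb G=\bb D^{-1/2}\bb A\bb D^{-1/2}$ and $\bb M$ have their spectra in $[\Lambda^{-1},\Lambda]$, and $|\bb G|_\delta,|\bb M|_\delta\le\Lambda$.
\end{definition}

The two conditions correspond to the stable decomposition and the strengthened Cauchy--Schwarz inequality of multigrid theory \cite{Xu92}. We wish to approximate $\vv u(t)=(\bb A+t\bb M)^{-1}\vv f$. In this section $c,C>0$ depend only on $\Lambda$.

\subsection{Windows of levels}
Fix an integer $w\ge1/\delta$. Let $\Pi_j$ project onto the levels $jw\le k<(j+1)w$, and call the range of $\Pi_j^+=\Pi_{j-1}+\Pi_j+\Pi_{j+1}$ the $j$th window. A subscript $j$ on a matrix denotes its principal submatrix on this window. Put
\[
\bb H(t)=(\bb D+t)^{-1/2}(\bb A+t\bb M)(\bb D+t)^{-1/2}=\bb P\bb G\bb P+\bb Q\bb M\bb Q,
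\]
where $\bb P=(\bb D(\bb D+t)^{-1})^{1/2}$ and $\bb Q=(t(\bb D+t)^{-1})^{1/2}$ are diagonal. Since $\bb P^2+\bb Q^2=\bb I$, for a graded pair $\bb H(t)$ has its spectrum in $[\Lambda^{-1},\Lambda]$ and $|\bb H(t)|_\delta\le2\Lambda$. The same holds for each $\bb H_j(t)$.

\begin{lemma}\label{lem:local}
For a $(\Lambda,\delta)$-graded pair and all $t\ge0$,
\[
\Big\|\bb H(t)^{-1}-\sum_j\Pi_j\bb H_j(t)^{-1}\Pi_j^+\Big\|\le Ce^{-c\delta w}.
\]
\end{lemma}
\begin{proof}
For small $c$ we have $|\bb I-\bb H_j/\Lambda|_{c\delta}\le(1-\Lambda^{-2})^{1-c}3^c<1$. The Neumann series then gives $|\bb H_j^{-1}|_{c\delta}\le C$. In the identity
\[
\sum_j\Pi_j\bb H_j^{-1}\Pi_j^+\bb H=\bb I+\sum_{|i-j|\ge2}\Pi_j\bb H_j^{-1}\Pi_j^+\bb H\,\Pi_i ,
\]
block $(j,i)$ of the last sum has norm at most $Ce^{-c\delta w(|i-j|-1)}$ by \eqref{decay}. The Schur test bounds this sum by $Ce^{-c\delta w}$. Multiplying by $\bb H^{-1}$ on the right gives the claim.
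\end{proof}

\begin{lemma}\label{lem:probe}
Let $|\bb B|_\delta\le\Lambda$, and let a vector $\vv v_j$ be given in each window. Four products with $\bb B$ and $\cc O(N)$ further operations yield vectors $\vv z_j$ with
\[
\|\vv z_j-\bb B_j\vv v_j\|\le Ce^{-\delta w}\|\vv v_j\|\qquad\text{for every }j .
\]
\end{lemma}
\begin{proof}
Omitting zero vectors from the sum, set
\[
\vv z_j=\|\vv v_j\|\,\Pi_j^+\bb B\sum_{i\equiv j\ ({\rm mod}\ 4)}\vv v_i/\|\vv v_i\| .
\]
There are four different sums. The term $i=j$ gives $\bb B_j\vv v_j$. For $\nu\ne0$, windows $j$ and $j+4\nu$ are at distance at least $|\nu|w$, so \eqref{decay} bounds the other terms by a geometric series. The total dimension of the windows is at most $3N$.
\end{proof}

Applying the lemma to $\bb G$ and to $\bb M$, we can multiply by all the matrices $\bb H_j(t_j)$ at once, with the same error bound and a different shift $t_j$ in each window.

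\subsection{The MRBM Algorithm}
It remains to choose the shifts. Given an integer $q\ge1$, let $p=4w+2q$. We define $r=2pq+2$ nodes $\tau_i$ and functions $\ell_i$ on $[0,\infty)$, each vanishing outside one interval.
\begin{itemize}
\item On $[2^\nu,2^{\nu+1})$, $-p\le\nu<p$, take the $q$ Chebyshev points and their Lagrange polynomials.
\item On $[0,2^{-p})$, take the node $2^{-p}$ and the function $1$.
\item On $[2^p,\infty)$, take the node $2^p$ and the function $2^p/\tau$.
\end{itemize}
For all $\tau\ge0$ and $z\in[\Lambda^{-2}4^{-w},\Lambda^24^{2w}]$ we then have
\begin{equation}\label{interp}
\Big|1-(z+\tau)\sum_i\frac{\ell_i(\tau)}{z+\tau_i}\Big|\le\Lambda^24^{-q},\qquad\sum_i|\ell_i(\tau)|\max\Big\{1,\frac\tau{\tau_i}\Big\}\le2q .
\end{equation}
Indeed, on a dyadic interval the first quantity equals $\prod_i|\tau-\tau_i|/(z+\tau_i)\le2\cdot4^{-q}$, where the product runs over the nodes of that interval, and the Lebesgue constant is at most $q$. On the two end intervals the first quantity is at most $2^{-p}/z$ and $2^{-p}z$, respectively, and the second equals one.

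\begin{algorithm}[H]
\caption{Multilevel Reduced Basis Method, MRBM($w,q,m$)}\label{a:MRBM}
\begin{algorithmic}
\State Input: a $(\Lambda,\delta)$-graded pair, a vector $\vv f$, and integers $w,q,m$;
\For{$i=1:r$}
\State For all $j$, set $t_{ji}=4^{jw}\tau_i$, $\vv g_j=\Pi_j^+(\bb D+t_{ji})^{-1/2}\vv f$ and $\vv x_j=0$;
\For{$\nu=1:m$}
\State For all $j$ at once, using Lemma \ref{lem:probe}: $\vv x_j\leftarrow\vv x_j+\Lambda^{-1}(\vv g_j-\bb H_j(t_{ji})\vv x_j)$;
\EndFor
\State $\vv y_i=\sum_j\Pi_j(\bb D+t_{ji})^{-1/2}\vv x_j$;
\EndFor
\State MRBM solution: $\vv u^\rbm(t)=\sum_{i=1}^r\sum_j\ell_i(4^{-jw}t)\,\Pi_j\vv y_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mrbm}
Let $(\bb A,\bb M)$ be $(\Lambda,\delta)$-graded. There are $q,m=\cc O(L)$ and $w=\cc O(L/\delta)$ such that, for every $\vv f$,
\[
\|\vv u(t)-\vv u^\rbm(t)\|_{\bb A+t\bb M}\le\eps\,\|\vv u(t)\|_{\bb A+t\bb M}\qquad\text{for all }t\ge0 .
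\]
Algorithm \ref{a:MRBM} then stores $r=\cc O(L^2/\delta)$ vectors. It uses $\cc O(L^3/\delta)$ products with $\bb A$ and $\bb M$, and $\cc O(NL^3/\delta)$ further operations. The constants depend only on $\Lambda$.
\end{theorem}
\begin{proof}
Fix $t$ and put $\vv g=(\bb D+t)^{-1/2}\vv f$. The norms of $\bb A+t\bb M$ and $\bb D+t$ are equivalent, and $\|\vv g\|$ is equivalent to $\|\vv u(t)\|_{\bb A+t\bb M}$. Let $\vv u_j(t)=(\bb A_j+t\bb M_j)^{-1}\Pi_j^+\vv f$. Lemma \ref{lem:local} gives
\[
\Big\|\vv u(t)-\sum_j\Pi_j\vv u_j(t)\Big\|_{\bb D+t}\le Ce^{-c\delta w}\|\vv g\| .
\]
The eigenvalues of $4^{-jw}\bb M_j^{-1}\bb A_j$ lie in the range of $z$ in \eqref{interp}. Writing $\ell_{ji}=\ell_i(4^{-jw}t)$ and diagonalizing the pair $(\bb A_j,\bb M_j)$, we obtain
\[
\Big\|\vv u_j(t)-\sum_i\ell_{ji}\vv u_j(t_{ji})\Big\|_{\bb D+t}\le C4^{-q}\|\Pi_j^+\vv g\| .
\]

Next fix $i$, and let $\vv x_j^*=\bb H_j(t_{ji})^{-1}\vv g_j$ and $\vv e_j=\vv x_j-\vv x_j^*$. By Lemma \ref{lem:probe}, one inner step replaces $\|\vv e_j\|$ by at most
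\[
(1-\Lambda^{-2})\|\vv e_j\|+Ce^{-\delta w}\big(\|\vv e_j\|+\|\vv x_j^*\|\big).
\]
If $\delta w$ is large enough, then after $m$ steps $\|\vv e_j\|\le\eta\|\vv g_j\|$ with $\eta=C(e^{-cm}+e^{-\delta w})$. Using $\bb D+t\le\max\{1,t/t_{ji}\}(\bb D+t_{ji})$ twice, we find
\[
\|(\bb D+t_{ji})^{-1/2}\vv x_j-\vv u_j(t_{ji})\|_{\bb D+t}\le\eta\max\{1,t/t_{ji}\}\,\|\Pi_j^+\vv g\| .
\]
By \eqref{interp}, these errors weighted by $|\ell_{ji}|$ add up to at most $2q\eta\|\Pi_j^+\vv g\|$.

The ranges of the $\Pi_j$ are orthogonal for $\bb D+t$, and $\sum_j\|\Pi_j^+\vv g\|^2\le3\|\vv g\|^2$. The total relative error is therefore at most $C(e^{-c\delta w}+4^{-q}+q\eta)$, which is below $\eps$ for parameters of the stated size. Each of the $rm$ inner steps uses four products with each matrix and $\cc O(N)$ other operations.
\end{proof}

The fractional solution is assembled from the same vectors in $\cc O(rN)$ operations:
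\begin{equation}\label{assemble}
\int\vv u^\rbm(t)\,d\mu_s(t)=\sum_{i=1}^r\Big(\int\ell_i\,d\mu_s\Big)\sum_j4^{jw(1-s)}\Pi_j\vv y_i .
\end{equation}
The scalar integrals are elementary. By scaling, $\cc O(q^3+r)$ operations give all of them.

\subsection{Lower bounds}
The next result shows that neither the level-dependent coefficients nor the decay condition can simply be omitted.

\begin{proposition}\label{prop:lower}
Let $\bb D={\rm diag}(1,4,\dots,4^{n-1})$, $\bb M=\bb I$ and $\vv1=(1,\dots,1)^\top$.

{\rm(a)} Let $\bb A=\bb D$ and $\vv f=\bb D^{1/4}\vv1$. A subspace that approximates every $\vv u(t)$ with relative error $1/5$ in the $(\bb A+t)$-norm has dimension at least $n/144$.

{\rm(b)} Let $0<s<1$ and $\vv f=n^{-1/2}\bb D^{s/2}\vv1$. Suppose a deterministic algorithm knows $\bb D$ and $\vv f$, and accesses $\bb A$ only by adaptively chosen products. If it returns $\bb A^{-s}\vv f$ with relative $\bb A^s$-norm error $\eps\le(1-2^{-s})/4$ whenever $\bb D\le\bb A\le2\bb D$, then it uses at least $c_sn$ products on the input $\bb A=\bb D$, where $c_s>0$ depends only on $s$.
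\end{proposition}
\begin{proof}
(a) For $0\le j<n$, the vector $\vv z_j=2^j\bb D^{1/4}\vv u(4^j)$ has entries $2^{j+k}/(4^j+4^k)\le2^{-|j-k|}$. Hence $\|\vv z_j\|\ge1/2$, and the matrix with columns $\vv z_j$ has norm at most $3$. Let $Y$ be the subspace and $\Pi$ the orthogonal projection onto $\bb D^{1/4}Y$. From $\|\vv u(4^j)\|^2_{\bb D+4^j}\le3\cdot2^{-j}$ and $\bb D+4^j\ge2^{j+1}\bb D^{1/2}$ we get $\|\vv z_j-\Pi\vv z_j\|^2\le3/50<1/16$. Thus $n/16\le\sum_j\|\Pi\vv z_j\|^2\le9\dim Y$.

(b) Let $\vv v_1,\dots,\vv v_q$ be the queries on the input $\bb D$, and let $\Pi$ project orthogonally onto the span of the $\bb D^{1/2}\vv v_i$. The admissible matrix $\bb A_*=2\bb D-\bb D^{1/2}\Pi\bb D^{1/2}$ gives the same answers, and hence the same output $\vv u$. With $\bb W=\bb D^{1/2}(2\bb D+t)^{-1/2}$ we have $0\le\bb W\Pi\bb W\le\frac12\bb I$, so $(\bb I-\bb W\Pi\bb W)^{-1}\le\bb I+2\bb W\Pi\bb W$. This means
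\[
\vv f^\top(\bb A_*+t)^{-1}\vv f\le\vv f^\top(2\bb D+t)^{-1}\vv f+2\|\Pi\vv g_t\|^2,\qquad\vv g_t=\bb D^{1/2}(2\bb D+t)^{-1}\vv f .
\]
For $k\ge l$, the entry $(k,l)$ of $\int\vv g_t\vv g_t^\top d\mu_s$ is positive and at most
\[
n^{-1}2^{(1+s)(k+l)}4^{-k}4^{-sl}=n^{-1}2^{-(1-s)(k-l)} .
\]
This matrix therefore has norm at most $C_s/n$, and integration gives $\vv f^\top\bb A_*^{-s}\vv f\le2^{-s}+2C_sq/n$. Also $\vv f^\top\bb A_*^{-s}\vv f\le\vv f^\top\bb D^{-s}\vv f=1$, so $\vv f^\top\vv u$ is within $\eps$ of both these numbers. It follows that $2C_sq/n\ge1-2^{-s}-2\eps\ge(1-2^{-s})/2$.
\end{proof}

\subsection{Conjugate gradient bases for periodic problems}
When the windows have bounded condition number, one can use PCG directions as in the RCGBM. The reason is that a preconditioner which is constant on a window preserves shift invariance there.

In this subsection $\bb M=\bb I$, and $\bb A$ is a Hermitian matrix indexed by finitely many frequencies $\xi\in\bb Z^d$. For some $b\ge1$ we assume
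\begin{equation}\label{banded}
\bb A_{\xi\xi'}=0\ \text{ for }|\xi-\xi'|>b,\qquad\Lambda^{-1}\bb D\le\bb A\le\Lambda\bb D,\qquad\bb D={\rm diag}(1+|\xi|^2).
\end{equation}
This holds for Fourier--Galerkin discretizations on the torus when $\alpha$ and $\gamma>0$ are trigonometric polynomials of degree at most $b$. A different approach to functions of such operators is the discrete symbol calculus \cite{DY}.

Given $m\ge1$, let $\omega=4bm$ and let $\Pi_{-1}$ project onto $|\xi|<\omega$. For $j\ge0$ we now let $\Pi_j$ and $\Pi_j^+$ project onto
\[
2^j\omega\le|\xi|<2^{j+1}\omega\qquad\text{and}\qquad2^{j-1/2}\omega\le|\xi|<2^{j+3/2}\omega ,
\]
respectively. Windows of equal parity are disjoint. For $e\in\{0,1\}$, let $\bb B^{(e)}$ be the diagonal matrix equal to $(4^j\omega^2)^{-1}$ on each window with $j\equiv e$ (mod $2$), and to $\bb D^{-1}$ elsewhere. Let $\vv p^{(e)}_0,\dots,\vv p^{(e)}_{m-1}$ be the PCG directions for $\bb A\vv u=\vv f$ with preconditioner $\bb B^{(e)}$ and initial guess zero. Directions after an early termination are set to zero.

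\begin{theorem}\label{thm:pcg}
Under \eqref{banded}, the Galerkin solutions $\vv u^\rbm(t)$ in
\[
\cc H^m={\rm range}\,\Pi_{-1}+{\rm span}\big\{\Pi_j\vv p_i^{(j\bmod2)}:\ j\ge0,\ 0\le i<m\big\}
\]
satisfy $\|\vv u(t)-\vv u^\rbm(t)\|_{\bb A+t}\le Ce^{-cm}\|\vv u(t)\|_{\bb A+t}$ for every $\vv f$ and all $t\ge0$.
\end{theorem}
\begin{proof}
Each frequency kept by $\Pi_j$ is at distance more than $bm$ from the complement of window $j$. Hence $\Pi_j\pi(\bb H)=\Pi_j\pi(\bb H_j)\Pi_j^+$ for each polynomial $\pi$ of degree less than $m$. Choose $\pi$ within $Ce^{-cm}$ of $1/z$ on $[\Lambda^{-1},\Lambda]$. Since each frequency lies in at most two windows,
\[
\Pi_{-1}\vv u(t)+\sum_{j\ge0}\Pi_j(\bb A_j+t)^{-1}\Pi_j^+\vv f
\]
approximates $\vv u(t)$ with relative error $Ce^{-cm}$ in the $(\bb D+t)$-norm.

The condition number of $\bb A_j+t$ is at most $16\Lambda^2$. So there is a polynomial $\pi_{j,t}$ of degree less than $m$ with $|1-(z+t)\pi_{j,t}(z)|\le Ce^{-cm}$ on the spectrum of $\bb A_j$. Replacing $(\bb A_j+t)^{-1}$ by $\pi_{j,t}(\bb A_j)$ keeps the form of the error bound. With $\sigma=4^j\omega^2$ and $\bb B=\bb B^{(j\bmod2)}$, the band structure also gives
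\[
\Pi_j\pi_{j,t}(\bb A_j)\Pi_j^+\vv f=\sigma\,\Pi_j\pi_{j,t}(\sigma\bb B\bb A)\bb B\vv f .
\]
This vector lies in $\cc H^m$, because the PCG directions span the Krylov space of $\bb B\bb A$ and $\bb B\vv f$. Galerkin optimality finishes the proof.
\end{proof}

Thus $2m=\cc O(L)$ directions and $\cc O((bL)^d)$ low modes serve all shifts. Analytic coefficients can first be truncated at degree $b=\cc O(L)$, which changes each $\vv u(t)$ by a relative amount $\cc O(\eps)$.

\section{Inexact Block Elimination}\label{sec:elim}
Let $\bb G$ be any symmetric matrix with spectrum in $[\Lambda^{-1},\Lambda]$, whose coordinates are divided into groups $0,\dots,J$. From now on the subscript $j$ refers to these groups. We write $\vv x_j$ and $\vv x_{<j}$ for the corresponding parts of a vector.

\begin{algorithm}[H]
\caption{Inexact block elimination}\label{a:elim}
\begin{algorithmic}
\State Input: $\bb S_J=\bb G$ and an integer $m\ge1$;
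\For{$j=J:-1:1$}
\State Split off group $j$: $\bb S_j=\begin{pmatrix}\bb S_j'&\bb E_j^\top\\ \bb E_j&\bb B_j\end{pmatrix}$;
\State $\bb C_j=\bb Z_j\bb E_j$, where $\bb Z_j=\Lambda^{-1}\sum_{i=0}^{m-1}(\bb I-\bb B_j/\Lambda)^i$;
\State $\bb S_{j-1}=\bb S_j'-\Gamma_j$, where $\Gamma_j=\bb E_j^\top\bb C_j+\bb C_j^\top\bb E_j-\bb C_j^\top\bb B_j\bb C_j$;
\EndFor
\State Output: $\bb B={\rm diag}(\bb S_0,\bb B_1,\dots,\bb B_J)$ and the map $\bb T$ given by
\State \qquad $(\bb T\vv x)_0=\vv x_0$, \quad $(\bb T\vv x)_j=\vv x_j+\bb C_j\vv x_{<j}$.
\end{algorithmic}
\end{algorithm}

Adding the errors of the individual steps would give a factor $J$. It can be avoided because each error is proportional to the correction made at that step, and these corrections are square summable.

\begin{theorem}\label{thm:elim}
Suppose $\eta:=\Lambda^2(1-\Lambda^{-2})^m\le1/16$. Then, for any $J$, the spectrum of $\bb B$ lies in $[\Lambda^{-1},\Lambda]$, we have $\|\bb T\|,\|\bb T^{-1}\|\le2\Lambda$, and
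\begin{equation}\label{factor}
(1-5\eta)\bb G\le\bb T^\top\bb B\bb T\le(1+5\eta)\bb G .
\end{equation}
\end{theorem}
\begin{proof}
Assume that $\bb S_j$ has its spectrum in $[\Lambda^{-1},\Lambda]$. Then so does $\bb B_j$. Consequently $\bb Z_j\ge\Lambda^{-1}\bb I$, and $\bb F_j=\bb I-\bb B_j\bb Z_j=(\bb I-\bb B_j/\Lambda)^m$ satisfies $0\le\bb F_j\le\eta\Lambda^{-2}\bb I$. Since $\Gamma_j=\bb E_j^\top\bb Z_j(\bb I+\bb F_j)\bb E_j\ge0$, we have $\bb S_{j-1}\le\Lambda\bb I$. Moreover $\bb S_{j-1}=\bb P_j^\top\bb S_j\bb P_j$ with $\bb P_j\vv z=(\vv z,-\bb C_j\vv z)$, and $\|\bb P_j\vv z\|\ge\|\vv z\|$, so $\bb S_{j-1}\ge\Lambda^{-1}\bb I$. By induction these bounds hold for all $j$.

Let $\vv y=\bb T\vv x$. Then $\vv x_{\le j}=\bb P_j\vv x_{<j}+(0,\vv y_j)$, and therefore
\[
\|\vv x_{\le j}\|_{\bb S_j}^2=\|\vv x_{<j}\|_{\bb S_{j-1}}^2+\|\vv y_j\|_{\bb B_j}^2+2\vv y_j^\top(\bb E_j-\bb B_j\bb C_j)\vv x_{<j}.
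\]
In the last term,
\[
(\bb E_j-\bb B_j\bb C_j)\vv x_{<j}=\bb F_j\bb Z_j^{-1}\bb C_j\vv x_{<j}=\bb F_j\bb Z_j^{-1}(\vv y_j-\vv x_j),
\]
and $\|\bb F_j\bb Z_j^{-1}\|\le\eta/\Lambda$. Summing over $j$ and using the Cauchy--Schwarz inequality, we get
\[
\big|\|\vv x\|_{\bb G}^2-\|\vv y\|_{\bb B}^2\big|\le\frac{2\eta}\Lambda\|\vv y\|\,\|\vv y-\vv x\|\le\eta\big(3\|\vv y\|_{\bb B}^2+\|\vv x\|_{\bb G}^2\big).
\]
This first gives $\|\vv y\|_{\bb B}^2\le\frac{17}{13}\|\vv x\|_{\bb G}^2$, and then \eqref{factor}. The bounds for $\bb T^{\pm1}$ follow from \eqref{factor} and the spectral bounds for $\bb G$ and $\bb B$.
\end{proof}

\section{Finite Elements with Rough Coefficients}\label{sec:fem}
We now transfer the problem to a bisection mesh, choose a stable multilevel basis there, and show that Algorithm \ref{a:elim} stays sparse in this basis. The symbols $\lesssim$ and $\eqsim$ hide constants as in Theorem \ref{thm:main}, and $\|\cdot\|$ is the $L_2(\Omega)$ norm for functions.

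We use the following facts about newest vertex bisection \cite{Stevenson}. There is a fixed initial triangulation $\cc U_0$ of $\Omega$ whose descendants are uniformly shape regular. The mesh $\cc U_k$ obtained by $kd$ uniform bisections is conforming, with diameters $\eqsim2^{-k}$. Bisecting an element $\tau$ of a conforming mesh and restoring conformity creates only elements $\tau'$ with
\begin{equation}\label{closure}
\diam\tau+\dist(\tau,\tau')\lesssim\diam\tau',
\end{equation}
at a cost proportional to their number. Finally, the finest common coarsening of two conforming refinements of $\cc U_0$ is conforming \cite[Lemma 4.1]{FMP}.

For any shape-regular mesh with local size $h$ and interior hat functions $\phi_z$, the \emph{lumped projection} is
\[
\cc Rv=\sum_z\frac{(v,\phi_z)}{(1,\phi_z)}\phi_z .
\]
It is self-adjoint in $L_2$ with $0\le\cc R\le\cc I$. Comparing element mass matrices with their lumped versions shows that $\cc R\ge(d+2)^{-1}\cc I$ on the finite element space. The Poincar\'e and Friedrichs inequalities on patches give the standard estimate
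\begin{equation}\label{lumped}
\|h^{-1}(v-\cc Rv)\|+\|\nabla\cc Rv\|\lesssim\|\nabla v\|,\qquad v\in H_0^1(\Omega).
\end{equation}

\subsection{An auxiliary bisection mesh}
Let $\cc R$ be the lumped projection of $\cc T_h$. Take $h$ to be continuous and piecewise linear on $\cc T_h$, equal at each vertex to the largest diameter of an adjacent element. Its Lipschitz constant is $\lesssim1$.

\begin{lemma}\label{lem:aux}
In $\cc O(N)$ operations one can construct a conforming bisection mesh $\cc T$ with $\cc O(N)$ elements of diameter $\eqsim h$, its piecewise linear space $V\subset H_0^1(\Omega)$, and a sparse map $\cc P:\cc H_h\to V$ with $\cc R\cc P=\cc I$, with the following properties. Put $v^\perp=v-\cc P\cc Rv$ and
\[
\hat a(v,w)=a(\cc Rv,\cc Rw)+(\nabla v^\perp,\nabla w^\perp),\qquad\hat m(v,w)=(\cc Rv,\cc Rw)+(v^\perp,w^\perp).
\]
These forms couple only vertices of $\cc T$ that are joined by $\cc O(1)$ edges, and for $v,w\in V$,
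\begin{equation}\label{forms}
\hat a(v,v)\eqsim\|\nabla v\|^2,\quad\hat m(v,v)\eqsim\|v\|^2,\quad|\hat m(v,w)-(v,w)|\lesssim\|hv\|\,\|\nabla w\| .
\end{equation}
\end{lemma}
\begin{proof}
Fix a small constant $c_0$ and start from $\cc U_0$. Visit the elements $\sigma\in\cc T_h$ in breadth-first order. As long as a current element $\tau$ meets $\sigma$ and $\diam\tau>c_0\diam\sigma$, bisect $\tau$ and restore conformity. By \eqref{closure} and the Lipschitz bound, every element $\tau'$ that ever occurs has $\diam\tau'\gtrsim\max_{\tau'}h$. Hence at any time only $\cc O(1)$ elements meet a given $\sigma$. They are found by a local search from a neighbor of $\sigma$ visited earlier. The final mesh $\cc T$ thus has $\cc O(N)$ elements, all of diameter $\eqsim h$, and the total work is $\cc O(N)$.

For each interior vertex $z$ of $\cc T_h$ choose an element $\sigma\ni z$. If $c_0$ is small enough, there are $d+1$ hat functions of $\cc T$ supported in $\sigma$ whose centers of mass span a simplex of volume $\eqsim|\sigma|$. A combination of them can match any prescribed moments against the linear functions on $\sigma$. This gives $b_z\in V$, supported in $\sigma$, with $\cc Rb_z=\phi_z$ and $\|b_z\|_{L_\infty}\lesssim1$. With $I$ the nodal interpolation on $\cc T$, define
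\[
\cc Pu=Iu+\sum_z(u-\cc RIu)(z)\,b_z .
\]
Then $\cc R\cc P=\cc I$. Both $\cc R$ and $\cc P$ act within $\cc O(1)$ element layers and are locally bounded in $L_2$, which gives the sparsity claims.

Since the two meshes are locally comparable, inverse estimates show that $I$ satisfies \eqref{lumped} on $\cc H_h$. Therefore $\cc P$ does too. The two equivalences in \eqref{forms} now follow from $v=\cc P\cc Rv+v^\perp$. For the last estimate, write
\[
\hat m(v,w)-(v,w)=(v,\cc R^2w-w)+(v^\perp,w^\perp)
\]
and use $\|h^{-1}(\cc R^2w-w)\|+\|h^{-1}w^\perp\|\lesssim\|\nabla w\|$ and $\|hv^\perp\|\lesssim\|hv\|$.
\end{proof}

The splitting $V=\cc P\cc H_h\oplus\ker\cc R|_V$ is orthogonal for both forms. Consequently the solution of
\begin{equation}\label{auxproblem}
\hat a(v(t),w)+t\,\hat m(v(t),w)=(f_h,\cc Rw),\qquad w\in V,
\end{equation}
is exactly $v(t)=\cc Pu_h(t)$, and it has the same energy norm as $u_h(t)$. The map $\cc R$ does not increase energy norms. It is therefore enough to approximate $v(t)$ and apply $\cc R$.

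\subsection{A stable multilevel basis}
Let $\cc T_k$ be the finest common coarsening of $\cc T$ and $\cc U_k$, and let $V_k\subset V$ be its finite element space. Every element of $\cc T_k$ belongs to $\cc T$ or to $\cc U_k$, so only elements of diameter $\eqsim2^{-k}$ are refined further. Put $n_0=\#\cc T_0$ and $n_k=\#(\cc T_k\setminus\cc T_{k-1})$. Counting the nodes of the bisection forest gives $\sum_kn_k\lesssim N$. We need the norm equivalence
\begin{equation}\label{oswald}
\|\nabla v\|^2\eqsim\|v\|^2+\sum_{k\ge0}4^k\dist_{L_2}(v,V_k)^2,\qquad v\in V .
\end{equation}
With $V_k$ replaced by the finite element space $U_k\supset V_k$ of $\cc U_k$, this is classical \cite{Oswald}. The two distances are comparable (cf.~\cite{FMP}), as follows. Given $w\in U_k$, define $v_k\in V_k$ to agree with $v$ at the vertices of elements of $\cc T_k\setminus\cc U_k$, and with $w$ at the other vertices. On those elements $v_k=v$. Each of their vertices lies in an element of $\cc U_k$ on which $v-w$ is linear. On the remaining elements, an inverse estimate therefore bounds $v_k-w$ in $L_2$ by $C\|v-w\|$. Hence $\|v-v_k\|\lesssim\|v-w\|$.

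The next construction is a variant of the stabilized hierarchical basis of \cite{VW}.

\begin{lemma}\label{lem:basis}
The space $V$ has a basis, divided into levels, whose levels $0,\dots,k$ span $V_k$. Level $k$ consists of $\cc O(n_k)$ functions, each a combination of $\cc O(1)$ hat functions of $\cc T_k$ with support of diameter $\lesssim2^{-k}$. If $\bb A$ and $\bb M$ are the matrices of $\hat a$ and $\hat m$ in this basis, then $\bb G=\bb D^{-1/2}\bb A\bb D^{-1/2}$ and $\bb M$ have eigenvalues $\eqsim1$, and $|\bb M|_{1/2}\lesssim1$.
\end{lemma}
\begin{proof}
Normalize all hat functions in $L_2$. Level zero consists of those of $V_0$. For $k\ge1$, let $\cc F=\cc I-\cc R_{k-1}$, where $\cc R_{k-1}$ is the lumped projection of $\cc T_{k-1}$. Level $k$ consists of the functions $\cc F^\nu\phi$, where $\phi$ runs over the hats of $V_k$ at new vertices and $\nu$ is fixed below. Since $\cc F^\nu\phi-\phi\in V_{k-1}$, this is a basis with the stated spans. For fixed $\nu$ it has the stated locality.

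Let $\chi$ be the combination of the new hats with coefficient vector $\vv x$, and let $\psi=\cc F^\nu\chi$. The function $\chi$ vanishes at the old vertices, and nodal interpolation from $V_k$ to $V_{k-1}$ is bounded in $L_2$. Hence
\[
\|\vv x\|\eqsim\dist_{L_2}(\chi,V_{k-1})\le\|\psi\|\le\|\chi\|\eqsim\|\vv x\|,
\]
uniformly in $\nu$.

Now let $w\in V_l$ with $l<k$. Then $|(\psi,w)|=|(\chi,\cc F^\nu w)|\le\rho^\nu\|\chi\|\|w\|$ with $\rho=\frac{d+1}{d+2}$. Also $(\psi,w)=(\cc F^{\nu-1}\chi,\cc Fw)$, and on the support of $\cc F^{\nu-1}\chi$ the elements of $\cc T_{k-1}$ have diameter at most $C^\nu2^{-k}$. Using \eqref{lumped} and $\|\nabla w\|\lesssim2^l\|w\|$, we conclude that
\begin{equation}\label{moment}
|(\psi,w)|\lesssim\min\{\rho^\nu,\,C^\nu2^{l-k}\}\,\|\vv x\|\,\|w\| .
\end{equation}
The sum of these minima over $k-l\ge1$ is $\cc O(\nu\rho^\nu)$. For a sufficiently large fixed $\nu$, the Schur test shows that the $L_2$ Gram matrix of the basis has eigenvalues $\eqsim1$.

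If $v$ has coefficients $\vv x_l$ on level $l$, it follows that $\dist_{L_2}(v,V_k)^2\eqsim\sum_{l>k}\|\vv x_l\|^2$. Then \eqref{oswald} gives $\|\nabla v\|^2\eqsim\sum_l4^l\|\vv x_l\|^2$, and \eqref{forms} gives the eigenvalue bounds. Finally, $h\lesssim2^{-k}$ on the supports of level $k$. By \eqref{forms} and \eqref{moment}, the level blocks of $\bb M$ satisfy $\|\bb M_{kl}\|\lesssim2^{-|k-l|}$. Since $e^{1/2}<2$, this implies $|\bb M|_{1/2}\lesssim1$.
\end{proof}

\begin{remark}\label{rem:smooth}
Suppose $\cc T_h$ is itself a bisection refinement of $\cc U_0$ and $\alpha$ is Lipschitz on each element of $\cc U_0$. Then Lemma \ref{lem:basis} applies directly to $a$ and the $L_2$ product. The strengthened Cauchy--Schwarz inequality \cite{Xu92} states that $|a(v,w)|\lesssim2^{(k+l)/2}\|\nabla v\|\|w\|$ for $v\in U_l$, $w\in U_k$, $l\le k$. It gives $\|\bb G_{kl}\|\lesssim2^{-|k-l|/2}$, so the pair is already graded. In this case Theorem \ref{thm:mrbm} yields \eqref{allshifts} in $\cc O(NL^3)$ operations, with a constant that also depends on the Lipschitz bound.
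\end{remark}

\subsection{Sparsity of the elimination}
We apply Algorithm \ref{a:elim} to the matrix $\bb G$ of Lemma \ref{lem:basis}. Group zero is level zero, and group $j\ge1$ consists of the levels $(j-1)K<k\le jK$. Eliminating $K$ levels at a time prevents the stencils from growing.

\begin{lemma}\label{lem:sparse}
There is an integer $K\ge1$ with $2^K\eqsim m$ for which Algorithm \ref{a:elim} can be carried out in $\cc O(Nm^{2d+1})$ operations. Afterwards, a product with $\bb B$ costs $\cc O(Nm^d)$. So do the map from $\vv y$ to the nodal values of the function with coefficients $\bb D^{-1/2}\bb T^{-1}\vv y$, and the transpose of this map.
\end{lemma}
\begin{proof}
Put $H_j=2^{-jK}$. Regard $\bb S_j$ as a bilinear form on $V_{jK}$, and regard $\bb E_j$, $\bb C_j$ and $\Gamma_j$ as acting on functions in $V_{(j-1)K}$. Then $\bb S_j=\hat a-\sum_{i>j}\Gamma_i$ on $V_{jK}$. Say that a form has range $R$ if it vanishes on functions whose supports are more than $R$ apart.

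We claim that $\Gamma_j$ has range $H_{j-2}$. Assume this for all larger indices, so that $\sum_{i>j}\Gamma_i$ has range $H_{j-1}$. By the locality of $\hat a$, the form $\bb S_j$ then couples a function with support of diameter $\lesssim H_{j-1}$ only to functions at distance $\lesssim H_{j-1}$. This applies to all basis functions of group $j$. Now $\Gamma_j=\bb E_j^\top\pi(\bb B_j)\bb E_j$ for a polynomial $\pi$ of degree less than $2m$. Hence $\Gamma_j$ has range $C_1mH_{j-1}$, where $C_1\ge2$ is independent of $j$, $m$ and $K$. Choosing the least $K$ with $2^K\ge C_1m$ closes the induction.

Let $N_j$ be the sum of the $n_k$ over group $j$. Store $\bb S_j$ in the nodal basis of $V_{jK}$. Level by level, change in place to the basis formed by the hats of $V_{(j-1)K}$ and the scaled functions of group $j$. This replaces $\cc O(N_j)$ functions, each by a combination of $\cc O(1)$ current ones, all with supports of diameter $\lesssim H_{j-1}$. A ball of radius $\lesssim H_{j-1}$ meets the supports of $\cc O(2^{Kd})=\cc O(m^d)$ current basis functions. Thus each row involved has $\cc O(m^d)$ entries. The change of basis costs $\cc O(N_jm^d)$ and produces $\bb S_j'$, $\bb E_j$ and $\bb B_j$.

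A ball of radius $\lesssim mH_{j-1}$ meets the supports of $\cc O(m^d)$ hats of $V_{(j-1)K}$. So for each polynomial $\pi$ of degree at most $m$, the matrix $\pi(\bb B_j)\bb E_j$ has $\cc O(N_j)$ rows with $\cc O(m^d)$ entries each. The same is true of $\bb B_j$. Horner's rule therefore gives $\bb C_j$ in $\cc O(N_jm^{2d+1})$ operations, and $\Gamma_j$ costs $\cc O(N_jm^{2d})$. Summing over $j$ proves the first two claims.

For the last claim, let $v_0$ be the function with coefficients $\vv y_0$. Obtain $v_j$ from $v_{j-1}$ by adding the scaled functions of group $j$ with coefficients $\vv y_j-\bb C_jv_{j-1}$. Updating the nodal values in place costs $\cc O(N_jm^d)$, and $v_J$ is the required function. Transposing these sparse steps and reversing their order gives the transpose.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Choose $m=\cc O(L)$ so that the number $\eta$ in Theorem \ref{thm:elim} is a small multiple of $\eps$. Lemmas \ref{lem:aux}, \ref{lem:basis} and \ref{lem:sparse} provide $\bb B$ and $\bb T$ in $\cc O(NL^{2d+1})$ operations. Define
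\[
\bb W=\bb D^{-1/2}\bb T^{-1}\bb D^{1/2},\qquad\widetilde{\bb A}=\bb D^{1/2}\bb B\bb D^{1/2},\qquad\widetilde{\bb M}=\bb W^\top\bb M\bb W .
\]
The matrices $\bb T^{\pm1}$ are bounded and lower triangular with respect to the levels. Hence the level block $(k,l)$ of $\bb W^{\pm1}$ vanishes for $k<l$ and has norm $\lesssim2^{l-k}$ otherwise. It follows that $\|\bb W^{\pm1}\|+|\bb W|_{1/2}\lesssim1$. So $\widetilde{\bb M}$ has eigenvalues $\eqsim1$ and $|\widetilde{\bb M}|_{1/2}\lesssim1$. Each diagonal block of $\bb B$ covers at most $K$ levels, so $|\bb B|_\delta\le e^{\delta K}\|\bb B\|$. The pair $(\widetilde{\bb A},\widetilde{\bb M})$ is therefore $(\widetilde\Lambda,\delta)$-graded with $\widetilde\Lambda\lesssim1$ and $\delta=1/(2K)$.

After the change of basis $\bb W$, problem \eqref{auxproblem} has the matrix $\bb W^\top\bb A\bb W+t\widetilde{\bb M}$. By \eqref{factor}, $\widetilde{\bb A}+t\widetilde{\bb M}$ lies between $1-5\eta$ and $1+5\eta$ times this matrix. For every $t\ge0$, the two solutions thus differ by at most $10\eta$ in relative energy norm.

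Apply Theorem \ref{thm:mrbm} to $(\widetilde{\bb A},\widetilde{\bb M})$ with tolerance $\eps/4$. Let $u_h^\rbm(t)$ be the image under $\cc R$ of the resulting function in $V$. This proves \eqref{allshifts}, and \eqref{CS} gives \eqref{allpowers}.

Algorithm \ref{a:MRBM} uses $\cc O(KL^3)$ products. By Lemma \ref{lem:sparse} and the sparsity of $\hat m$, each of them costs $\cc O(NL^d)$, and so does the transformation of the load vector. Since $K\lesssim L$ and $d\ge2$, the total is
\[
\cc O(NL^{2d+1}+NKL^{d+3})=\cc O(NL^{2d+2}).
\]
For a given $t$ or $s$, combining the $r=\cc O(KL^2)$ vectors as in Algorithm \ref{a:MRBM} or \eqref{assemble} costs $\cc O(NL^3)$. Returning to nodal values costs $\cc O(NL^d)$. Both are $\cc O(NL^{d+1})$, and the theorem is proved.

\section{Conclusions}\label{sec:con}
At any fixed relative accuracy, all shifted problems and all fractional powers $s\in(0,1)$ of a uniformly elliptic linear finite element operator on a shape-regular mesh can be represented after a number of operations proportional to the size of the mesh. The factor $\log\kappa$ cannot be avoided by reduced bases with scalar coefficients, or by deterministic product-based methods that assume only spectral equivalence. It disappears once the coefficients may depend on the level and the basis is adapted to the operator.

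We do not claim that the powers of $\log(1/\eps)$ in Theorems \ref{thm:main} and \ref{thm:mrbm} are optimal. The step count of a single PCG solve is matched here, up to a constant, only in the periodic setting of Theorem \ref{thm:pcg}. Our constants depend on the contrast $a_1/a_0$, and we have neither analyzed rounding errors nor tested the algorithms numerically. These points, and the randomized analogue of Proposition \ref{prop:lower}(b), remain open.

\end{document}
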